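# On the Limits of Exploring Mahalanobis Embeddings for Two-Sample Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Ni, Yao and Gao compare two samples by learning $\ell$ Mahalanobis kernels and partitioning the resulting $\ell$-dimensional embedding space. We determine how far this approach can be improved when the training method, the partition and the test statistic are all arbitrary. We consider bounded densities on $[0,1]^d$ whose difference has Sobolev smoothness $s$, with $d$ and $s$ fixed, and tests that are valid conditionally on the training data. For $\ell\le d$, testing size $n$ and training size $n_0\ge n$, the optimal $L_2$ separation is, up to constants,
$$\max\big\{(nn_0)^{-s/(4s+2d-\ell)},\ n^{-s/(2s+d-\ell)}\big\}.$$
A proportional split therefore gives $n^{-2s/(4s+2d-\ell)}$, and the usual minimax rate requires $d$ kernels. The lower bound rests on a uniform estimate for conditional expectations given quadratic maps. A test on rectangles of the embedding space attains it. For $\ell<d$, we also show that if the training size is polynomially below the usual minimax sample size, then no polynomial testing size gives nontrivial worst-case power.

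## 1 Introduction

Many two-sample tests learn a representation on one part of the data and test on the other. Mean embedding tests [2, 3] represent a point by its kernel values at a few test locations. Zhou et al. [1] give each of $\ell$ locations its own Mahalanobis matrix, and apply a bi-directional test to the embedded samples. They also go beyond means: a tree partitions the embedding space, and its leaves are searched for local significant differences.

The partition raises a new question. As it becomes finer, the test gains access to the whole joint distribution of the $\ell$ kernel values, which is an infinite-dimensional object. The usual argument that a few features can only match a few moments then no longer applies. How much of the difference between two distributions is present in the embedding space at all? The main case is $\ell<d$, which covers fourteen of the sixteen datasets in [1].

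For unrestricted tests and $s$-smooth alternatives, the minimax $L_2$ separation is $n^{-2s/(4s+d)}$ [4–6]. Gerber et al. [7] attain the minimax rate for smooth densities with a learned binary classifier, so neither data splitting nor a low-dimensional output is an obstacle by itself. Negative results are known for particular statistics, such as a fixed number of random Fourier features [8] and the halfspace discrepancy [9]. Learned projections have been analyzed when the difference lies in a latent subspace [10]. To our knowledge, the optimal rate for arbitrary tests on a learned Mahalanobis embedding was not known for any $\ell<d$.

Our contributions, for bounded densities on the cube with a smooth difference, are the following.

- We construct a pair at $L_2$ distance $\varepsilon$ for which every choice of $\ell\le d$ kernels retains only an $O(\varepsilon^{(d-\ell)/s})$ fraction of the $\chi^2$ divergence. This order is sharp.
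- We prove a power bound for every test on the embedding space when $n_0\ge n$. It covers all partitions, bi-directional rules and masked $p$-values.
- We give a test with finite-sample level that matches this bound, with no logarithmic gap, when $s$ is known.
- For $\ell<d$, we show that too little training cannot be compensated by polynomially many testing points.

Section 2 gives the lower bounds, Section 3 the matching test, and Section 4 the result on training. Section 5 concludes, and Appendix A contains the proofs.

## 2 Lower Bounds for Testing in the Embedding Space

Fix $d,\ell\ge1$ and $s>0$, and write $r=\min\{\ell,d\}$. Let $\mathbb P$ and $\mathbb Q$ have densities $p$ and $q$ on $\mathcal X=[0,1]^d$, and extend $f=p-q$ by zero. With $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, put
$$|f|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\hat f(\xi)|^2d\xi,\qquad \mathcal A(\varepsilon)=\{(\mathbb P,\mathbb Q):\ p,q\le2,\ |f|_s\le1,\ \|f\|_2\ge\varepsilon\}.$$
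Unless stated otherwise, positive constants $c,C,\varepsilon_0$ depend only on $d$ and $s$. The values of $c$ and $C$ may change between lines.

**Tests based on Mahalanobis kernels**

For locations $v_j\in\mathbb R^d$ and positive definite matrices $M_j$, which absorb the bandwidths, let
$$\kappa_j(x)=\exp\big(-(x-v_j)^\top M_j(x-v_j)\big),\qquad \kappa=(\kappa_1,\dots,\kappa_\ell).$$
Denote the images of $\mathbb P$ and $\mathbb Q$ under $\kappa$ by $\hat{\mathbb P}$ and $\hat{\mathbb Q}$.

**Definition 1.** The training data $\mathcal D$ consist of $n_0$ i.i.d. points from each distribution and an independent random seed. An *embedding test* uses $\mathcal D$ to choose, measurably, an embedding $\kappa$ and a rule $h:((0,1]^\ell)^{2n}\to[0,1]$. It then receives the embeddings $\hat X',\hat Y'$ of $n$ fresh points from each distribution, and rejects with probability $h(\hat X',\hat Y')$. The case $n_0=\infty$ means that $\mathcal D$ reveals $\mathbb P$ and $\mathbb Q$.

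The test has *level $\alpha$* if, for every value of $\mathcal D$, its rejection probability is at most $\alpha$ whenever the testing samples have a common distribution. Let $\alpha_{\mathcal D}$ be this probability when that distribution is uniform. The *excess power* at $(\mathbb P,\mathbb Q)$ is $E[h(\hat X',\hat Y')-\alpha_{\mathcal D}]$.

A level-$\alpha$ test has power at most $\alpha$ plus its excess power. We bound excess power so that our results also apply to the asymptotically calibrated test of [1].

**The difference retained by an embedding**

**Theorem 2.** *For $\varepsilon\le\varepsilon_0$,*
$$c\,\varepsilon^{2+(d-r)/s}\le\inf_{(\mathbb P,\mathbb Q)\in\mathcal A(\varepsilon)}\ \sup_\kappa\ \chi^2(\hat{\mathbb P}\,\|\,\hat{\mathbb Q})\le C\,\varepsilon^{2+(d-r)/s}.$$
*The upper bound holds for a pair with $\chi^2(\mathbb P\|\mathbb Q)=\varepsilon^2$ and total variation distance at least $c\varepsilon$.*

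For this pair, the Cauchy–Schwarz inequality gives
$$|\hat{\mathbb P}(\mathcal B)-\hat{\mathbb Q}(\mathcal B)|\le C\varepsilon^{1+(d-r)/(2s)}\,\hat{\mathbb Q}(\mathcal B)^{1/2}$$
simultaneously for all kernels and all measurable regions $\mathcal B$ of the embedding space.

The closest earlier result is that of Gerber et al. [9], who found the sharp exponent $1+(d+1)/(2s)$ for the mass difference on a single halfspace. Theorem 2 allows curved level sets and regions of unlimited complexity. The codimension $d-\ell$ also governs approximation by sums of ridge functions [11], where the inner maps are linear.

**A bound on test power**

Define
$$\Lambda=\min\big\{n\,n_0\,\varepsilon^{4+(2d-r)/s},\ \ n\,\varepsilon^{2+(d-r)/s}\big\}.$$

**Theorem 3.** *Let $\varepsilon\le\varepsilon_0$ and $1\le n\le n_0\le\infty$. For every embedding test, some pair in $\mathcal A(\varepsilon)$ has excess power at most $C\Lambda^{1/4}$.*

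The theorem also limits local exploration. Suppose a procedure on the embedding space controls the familywise error rate at $\alpha$, conditionally on training. Rejecting whenever it reports a region gives a level-$\alpha$ test. At some pair in $\mathcal A(\varepsilon)$, the procedure therefore makes a discovery with probability at most $\alpha+C\Lambda^{1/4}$.

The proof uses Ingster's prior [4], which places $m^d$ bumps with random signs in the cube. As in testing under communication constraints [13, 14], we control the divergence through the trace of a contraction matrix. The two new steps concern the embedding.

First, every quadratic map into $\mathbb R^r$ retains only $O(m^r)$ of the $m^d$ degrees of freedom, even when it is nearly singular. For this we adapt the semialgebraic sections used in Yomdin's quantitative Sard theorem [12].

Second, training cannot align the retained directions well with the unknown signs. Conditional expectation is discontinuous in the kernel parameters, so discretizing those parameters does not show this. We use o-minimality to cover the conditional expectation operators themselves.

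## 3 An Optimal Test on Rectangle Regions

Our test needs a choice of embedding that retains enough of the difference. A random projection does so on average, but the average may come from a few rare directions. We therefore sample a projection with probability proportional to its estimated signal.

**Partition of the embedding space**

Set $m=\lceil(2/\varepsilon)^{1/s}\rceil$. Let $\pi$ be the law of $\omega=(U,z)$, where $U$ consists of the first $r$ rows $u_1,\dots,u_r$ of a Haar orthogonal matrix, and $z$ is independent and uniform on $[0,1)^r$. For $j\in\mathbb Z^r$, define
$$B_j^\omega=\{x\in\mathcal X:\lfloor mUx+z\rfloor=j\},\qquad\Delta_j^\omega=\mathbb P(B_j^\omega)-\mathbb Q(B_j^\omega).$$

Mahalanobis kernels reproduce these cells to any accuracy. For $i\le r$, let $v_i$ be a vertex of $\mathcal X$ minimizing $u_i\cdot x$. For $0<\tau\le1/m$, set
$$M_i=u_iu_i^\top+\frac{\tau^2}{d}\mathbf I_d,\qquad t_i(x)=\sqrt{-\log\kappa_i(x)}+u_i\cdot v_i,\qquad \mathrm{ind}(x)=\lfloor m\,t(x)+z\rfloor.\tag{1}$$
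Any further kernels are ignored. The index $\mathrm{ind}(x)$ depends only on $\kappa(x)$, and its values partition the embedding space into axis-parallel rectangles.

Since $u_i\cdot(x-v_i)\ge0$, we have $0\le t_i(x)-u_i\cdot x\le\tau$. The two indices can therefore differ only in $O(m)$ slabs of width $\tau$, so
$$\mathrm{vol}\{x\in\mathcal X:\mathrm{ind}(x)\ne\lfloor mUx+z\rfloor\}\le Cm\tau.\tag{2}$$

**Algorithm 1**

1. Take three disjoint parts of the training data, each with $\lfloor n_0/3\rfloor$ points per distribution. Let $\hat\Delta^\omega_{(1)},\hat\Delta^\omega_{(2)},\hat\Delta^\omega_{(3)}$ be the corresponding empirical versions of $\Delta^\omega$.
2. Put $\hat e(\omega)=\langle\hat\Delta^\omega_{(1)},\hat\Delta^\omega_{(2)}\rangle$. Draw $\hat\omega$ from the law proportional to $|\hat e|\,d\pi$, or from $\pi$ if that measure is zero.
3. Build the kernels (1) from $\hat\omega$ with $\tau=1/(mn^2)$, and set $\boldsymbol w=\hat\Delta^{\hat\omega}_{(3)}$.
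4. For the testing points, compute $D_i=\boldsymbol w_{\mathrm{ind}(x_i')}-\boldsymbol w_{\mathrm{ind}(y_i')}$. Reject if $\sum_iD_i>(\sum_iD_i^2/\alpha)^{1/2}$.

If $n_0=\infty$, simulate a finite training sample large enough to leave $\Lambda$ unchanged. The last step is a witness test in the sense of [15]. The vector $\boldsymbol w$ plays the role of the inference direction in [1], but it combines evidence across rectangles.

**Theorem 4.** *Let $\alpha,\gamma\in(0,1)$, $\varepsilon\le1$ and $3\le n\le n_0\le\infty$. Algorithm 1 has level $\alpha$. If $\Lambda\ge C(d,s,\alpha,\gamma)$, its power is at least $1-\gamma$ at every pair in $\mathcal A(\varepsilon)$.*

Let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which some level-$\alpha$ embedding test has power at least $1-\gamma$ throughout $\mathcal A(\varepsilon)$.

**Corollary 5.** *If $\alpha+\gamma<1$, then for all sufficiently large $n$ and all $n\le n_0\le\infty$,*
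$$\varepsilon^*\asymp\max\big\{(nn_0)^{-s/(4s+2d-r)},\ n^{-s/(2s+d-r)}\big\},$$
*with constants depending only on $d,s,\alpha,\gamma$.*

Indeed, if $\varepsilon$ is $t$ times the right side, then $\Lambda\le t^2$ for $t\le1$ and $\Lambda\ge t^2$ for $t\ge1$. Theorems 3 and 4 give the two bounds.

For a proportional split, such as the $4:1$ split of [1], the optimal sample size is of order $\varepsilon^{-2-(d-r/2)/s}$. Each of the first $d$ kernels thus removes half a dimension from the exponent. With unlimited training, each removes a full dimension. At $r=d$ we recover the classical rate, and a product condition of the kind known in likelihood-free testing [7, 16]. The new range is $r<d$.

## 4 The Necessity of Training

Randomly drawn locations distinguish any fixed pair of distributions almost surely [2], [1, Lemma 1]. One might hope to use such locations, or lightly trained ones, and make up for it with more testing data. For $\ell<d$, this fails at every polynomial testing size.

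**Theorem 6.** *Let $\ell<d$ and fix $\delta,K>0$. Suppose that*
$$0\le n_0\le\varepsilon^{-2-d/(2s)+\delta}\qquad\text{and}\qquad n\le\varepsilon^{-K}.$$
*For every embedding test, some pair in $\mathcal A(\varepsilon)$ has excess power at most $o(1)$ as $\varepsilon\to0$. The bound is uniform over tests and over these sample sizes.*

The size $\varepsilon^{-2-d/(2s)}$ is what an unrestricted test needs to solve the whole problem. Thus, up to an arbitrarily small power of $\varepsilon$, choosing fewer than $d$ useful kernels needs at least as much data as testing without them.

The condition $\ell<d$ cannot be removed. For $\ell=d$, the kernels (1) with $U=\mathbf I_d$ and $v_i=0$ give an injective embedding of $\mathcal X$ with no training.

## 5 Conclusion

For smooth differences of bounded densities and $n_0\ge n$, we have found the best separation rate available from $\ell$ learned Mahalanobis kernels. Rectangle regions attain it, and no other partition or decision rule improves it. The results concern fixed dimension, and the constants are not explicit. For $\ell<d$, we leave open the optimal testing size when $n_0$ lies between $\varepsilon^{-2-d/(2s)}$ and $\varepsilon^{-2-(d-\ell/2)/s}$.

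## A Detailed Proofs

We use the following published facts. Here $\mathcal H^j$ is $j$-dimensional Hausdorff measure.

**(F1)** [17] A semialgebraic set $S\subset\mathbb R^a\times\mathbb R^b$ has a semialgebraic section over its projection to $\mathbb R^a$. A semialgebraic map on $Y\subset\mathbb R^r$ is $C^1$ on an open subset of $\mathbb R^r$ that has full measure in $Y$, and its image has dimension at most $r$.

**(F2)** [12, Chapter 5] If $S\subset\mathbb R^a\times[0,1]^d$ is semialgebraic and every slice $S_t$ has dimension at most $j$, then $\sup_t\mathcal H^j(S_t)<\infty$.

**(F3)** [18–21] If $g$ is bounded and semialgebraic, then $t\mapsto\int_{\mathcal X}g(t,z)\,dz$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. Every definable family of sets in this structure has finite VC dimension.

**(F4)** [22, Theorem 2.6.7] Consider a class of functions bounded by $A$ whose subgraphs have finite VC dimension. For every probability measure $\nu$ and every $\tau<1$, it has a $\tau$-net in $L_2(\nu)$ of size at most $(C/\tau)^C$. Here $C$ depends only on $A$ and the VC dimension.

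**(F5)** [23, Theorem 6.10, rescaled] If $b$ has independent coordinates in $[-1,1]$ and $F$ is convex and $1$-Lipschitz, then $\Pr[F(b)>EF(b)+t]\le e^{-t^2/8}$.

### A.1 Proof of Theorem 2

Let $R=\lceil s\rceil$. Define $\psi(u)=c(2u_1-1)\prod_i(u_i(1-u_i))^{R+1}$ on $\mathcal X$ and $\psi=0$ elsewhere, with $c$ chosen so that $\|\psi\|_2=1$. This function is semialgebraic and $C^R$, and has integral zero.

For an integer $m\ge2$, put $N=m^d$. For $k\in\{0,\dots,m-1\}^d$ and $\theta\in\{-1,1\}^N$, let
$$I_k=(k+\mathcal X)/m,\qquad\psi_k(x)=\psi(mx-k),\qquad f_\theta=\varepsilon\sum_k\theta_k\psi_k.$$
The supports are disjoint up to null sets, so $\|f_\theta\|_2=\varepsilon$ and $|f_\theta|_R\le C\varepsilon m^R$. Hölder's inequality gives
$$|f_\theta|_s\le\|f_\theta\|_2^{1-s/R}|f_\theta|_R^{s/R}\le C\varepsilon m^s.\tag{3}$$
Choose $m=\lfloor c\varepsilon^{-1/s}\rfloor$ with $c$ small. Let $\mathbb Q$ be uniform and let $\mathbb P_\theta$ have density $1+f_\theta$. For $\varepsilon\le\varepsilon_0$, all these pairs lie in $\mathcal A(\varepsilon)$.

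Let $\Phi$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^r$ of degree at most two. Every $\kappa$ is a function of some $\varphi\in\Phi$: take $\varphi=-\log\kappa$ if $\ell<d$, and the identity otherwise. It therefore suffices to prove our impossibility results for observations $\varphi(x)$.

Let $\Pi_\varphi$ be conditional expectation given $\varphi(x)$, for $x$ uniform on $\mathcal X$. Define
$$T_\varphi:\mathbb R^N\to L_2(\mathcal X),\quad T_\varphi b=\sqrt N\sum_kb_k\Pi_\varphi\psi_k,\qquad G_\varphi=T_\varphi^*T_\varphi.$$
The functions $\sqrt N\psi_k$ are orthonormal, so $0\preceq G_\varphi\preceq\mathbf I_N$.

**Lemma 7.** *For every $\varphi\in\Phi$, $\operatorname{tr}G_\varphi\le Cm^r$.*

*Proof.* This is immediate if $r=d$, so assume $r<d$. Put $J=\det(D\varphi\,D\varphi^\top)^{1/2}$. First suppose $J\not\equiv0$, so that $J>0$ almost everywhere.

By the coarea formula, the image under $\varphi$ of Lebesgue measure on $I_k$ has density
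$$p_k(y)=\int_{I_k\cap\varphi^{-1}(y)\cap\{J>0\}}J^{-1}\,d\mathcal H^{d-r}.$$
Put $\pi_k=\Pi_\varphi\mathbf 1_{I_k}=(p_k/\sum_lp_l)\circ\varphi$. Then $|\Pi_\varphi\psi_k|\le C\pi_k$ and $\sum_k\pi_k=1$. Hence
$$\operatorname{tr}G_\varphi\le CN\int_{\mathcal X}\sum_k\pi_k^2\le CN\int_{\mathcal X}\max_k\pi_k=CN\int\max_kp_k(y)\,dy.\tag{4}$$

By (F2), the regular part of a fiber of a map in $\Phi$ has bounded $\mathcal H^{d-r}$ measure in the unit cube, uniformly over maps and fibers. Apply this to $u\mapsto\varphi((k+u)/m)$. The domain of the integral defining $p_k(y)$ then has measure at most $Cm^{r-d}$.

For $y\in Y=\varphi(\mathcal X)$, let $\sigma(y)$ minimize $J$ on the compact set $\mathcal X\cap\varphi^{-1}(y)$. By (F1), this choice can be made semialgebraic jointly in $y$ and the coefficients of $\varphi$. We obtain
$$\max_kp_k(y)\le Cm^{r-d}/J(\sigma(y)).\tag{5}$$

The map $\sigma$ is $C^1$ on an open set $Y'$ of full measure in $Y$. On $Y'$, differentiating $\varphi(\sigma(y))=y$ gives $D\varphi\,D\sigma=\mathbf I_r$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality yield
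$$1\le J(\sigma(y))\,\det(D\sigma^\top D\sigma)^{1/2}.$$
Since $\sigma$ is injective, the area formula gives
$$\int_Y\frac{dy}{J(\sigma(y))}\le\int_{Y'}\det(D\sigma^\top D\sigma)^{1/2}dy\le\mathcal H^r(\sigma(Y))\le C.$$
The last bound is uniform in $\varphi$ by (F2). Combining it with (4) and (5) proves the claim when $J\not\equiv0$.

For general $\varphi$, put $\varphi_t=\varphi+t(x_1,\dots,x_r)$. The first $r\times r$ minor of $D\varphi_t(0)$ is a monic polynomial in $t$, so the preceding case applies for all small $t>0$. Moreover,
$$\|\Pi_\varphi\psi_k\|_2^2=\sup_g\big\{2\langle\psi_k,g\circ\varphi\rangle-\|g\circ\varphi\|_2^2\big\},$$
where $g$ ranges over bounded continuous functions. This is a supremum of continuous functions of $\varphi$, and is therefore lower semicontinuous. Thus $\operatorname{tr}G_\varphi\le\liminf_{t\downarrow0}\operatorname{tr}G_{\varphi_t}\le Cm^r$. ∎

**Lemma 8.** *The family $\{T_\varphi:\varphi\in\Phi\}$ contains an $N^{-1/2}$-net in operator norm of size at most $m^C$.*

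*Proof.* For $\rho>0$ and $x\in\mathcal X$, define
$$H_{\varphi,\rho,m}(x,k)=\frac{\int_{\mathcal X}\psi(mz-k)\,\mathbf 1\{|\varphi(z)-\varphi(x)|\le\rho\}\,dz}{\int_{\mathcal X}\mathbf 1\{|\varphi(z)-\varphi(x)|\le\rho\}\,dz}.$$
The denominator is positive, and $|H|\le\|\psi\|_\infty$. Regard $m$ and $k$ as real variables. By (F3), $H$ is definable jointly in all its arguments. The subgraphs of these functions of $(x,k)$ therefore have VC dimension bounded independently of $m$.

Now fix $m$, and let $\nu$ be uniform on $\mathcal X\times\{0,\dots,m-1\}^d$. Apply the Lebesgue–Besicovitch differentiation theorem to the law of $\varphi(x)$. Together with bounded convergence, it shows that as $\rho\downarrow0$, $H_{\varphi,\rho,m}$ converges in $L_2(\nu)$ to
$$H_\varphi(x,k)=\Pi_\varphi\psi_k(x).$$
By (F4), the class $\{H_\varphi\}$ contains a $\tau$-net of size at most $(C/\tau)^C$. Finally,
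$$\|T_\varphi-T_{\varphi'}\|_{\rm op}\le\|T_\varphi-T_{\varphi'}\|_{\rm HS}=N\|H_\varphi-H_{\varphi'}\|_{L_2(\nu)}.$$
Take $\tau=N^{-3/2}$. ∎

**Lemma 9.** *Let $b$ have independent centered coordinates in $[-1,1]$, each with variance at most $v$. Then*
$$E\sup_{\varphi\in\Phi}b^\top G_\varphi b\le C(vm^r+\log m).$$

*Proof.* The function $b\mapsto\|T_\varphi b\|_2$ is convex and $1$-Lipschitz. By Lemma 7, its mean is at most $(v\operatorname{tr}G_\varphi)^{1/2}\le C(vm^r)^{1/2}$. Since $|b|\le\sqrt N$, replacing $T_\varphi$ by a nearest point of the net in Lemma 8 changes its value by at most one. By (F5) and a union bound,
$$\Pr\Big[\sup_\varphi\|T_\varphi b\|_2>C(vm^r)^{1/2}+1+t\Big]\le m^Ce^{-t^2/8}.$$
Integrating this tail proves the lemma. ∎

The next lemma uses the notation of Section 3, including its value of $m$. Its proof is the classical Fourier slice computation, which is also used in [9].

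**Lemma 10.** *Let $\varepsilon\le1$ and $(\mathbb P,\mathbb Q)\in\mathcal A(\varepsilon)$, and put $e(\omega)=|\Delta^\omega|^2$. Every cell $B^\omega_j$ has probability at most $\bar p:=2d^{d/2}m^{-r}$ under both distributions. Moreover,*
$$\int e\,d\pi\ge e_*:=c\,\varepsilon^2m^{-d}.$$

*Proof.* In orthonormal coordinates extending $U$, a cell lies in a box with $r$ sides $1/m$ and $d-r$ sides $\sqrt d$. This proves the first claim.

Let $F_U(y)=\int f(x)\mathbf 1\{Ux-y\in[0,1/m)^r\}\,dx$. Averaging over the shift gives $E_z\,e(U,z)=m^r\|F_U\|_2^2$. For $|\zeta|\le m$,
$$|\hat F_U(\zeta)|=|\hat f(U^\top\zeta)|\,\Big|\int_{[0,1/m)^r}e^{i\zeta\cdot t}dt\Big|\ge cm^{-r}|\hat f(U^\top\zeta)|.$$
The vector $U^\top\zeta$ is uniform on the sphere of radius $|\zeta|$. Plancherel's theorem and polar coordinates give
$$\int e\,d\pi\ge cm^{-r}\int_{|\xi|\le m}|\hat f(\xi)|^2|\xi|^{r-d}d\xi\ge cm^{-d}\big(\|f\|_2^2-m^{-2s}|f|_s^2\big).$$
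The claim follows from $m^{-2s}\le\varepsilon^2/4$. ∎

**Proof of Theorem 2.** Apply Lemma 9 to uniform random signs. Since $r\ge1$, some $\theta$ satisfies $\sup_\varphi\theta^\top G_\varphi\theta\le Cm^r$. For this $\theta$ and every $\kappa$,
$$\chi^2(\hat{\mathbb P}_\theta\|\hat{\mathbb Q})\le\sup_\varphi\|\Pi_\varphi f_\theta\|_2^2=\frac{\varepsilon^2}{N}\sup_\varphi\theta^\top G_\varphi\theta\le C\varepsilon^{2+(d-r)/s}.$$
The original pair has $\chi^2$ divergence $\varepsilon^2$ and total variation distance $\varepsilon\|\psi\|_1/2$.

Conversely, take any pair in $\mathcal A(\varepsilon)$. By Lemma 10, some $\omega$ has $e(\omega)\ge e_*$. Use the kernels (1). By (2), the probabilities of their rectangles converge to those of the cells $B_j^\omega$ as $\tau\downarrow0$. Data processing gives
$$\sup_\kappa\chi^2(\hat{\mathbb P}\|\hat{\mathbb Q})\ge e_*/\bar p\ge c\,\varepsilon^{2+(d-r)/s}.\qquad∎$$

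### A.2 Proof of Theorem 3

We use the bumps of Appendix A.1, and write $\lambda=n\varepsilon^2/N$ and $\lambda_0=n_0\varepsilon^2/N$.

**Lemma 11.** *Fix $\varphi\in\Phi$ and suppose $\lambda\le1/4$. Let $\theta$ have independent signs with mean vector $b$, and given $\theta$, draw $n$ points from $\mathbb P_\theta$. The joint law of their images under $\varphi$ is within total variation distance*
$$\big(2\lambda\,b^\top G_\varphi b+2\lambda^2\operatorname{tr}G_\varphi\big)^{1/2}$$
*of the corresponding law for uniform points.*

*Proof.* Write $G=G_\varphi$ and $\beta=b^\top Gb$, so that $|Gb|^2\le\beta$. Given $\theta$, one image has likelihood ratio $1+\Pi_\varphi f_\theta$. With an independent copy $\theta'$ of $\theta$,
$$1+\chi^2=E\big(1+\varepsilon^2\theta^\top G\theta'/N\big)^n\le Ee^{\lambda\theta^\top G\theta'}.$$
Hoeffding's lemma gives $Ee^{t\cdot\theta}\le e^{t\cdot b+|t|^2/2}=Ee^{t\cdot(b+g)}$, where $g$ is standard Gaussian. Apply it to $\theta$ and then to $\theta'$:
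$$
\begin{aligned}
1+\chi^2&\le E\exp\big(\lambda(b+g)^\top Gb+\tfrac12\lambda^2|G(b+g)|^2\big)\\
&\le e^{(\lambda+\lambda^2)\beta}\big(Ee^{2\lambda g^\top Gb}\big)^{1/2}\big(Ee^{2\lambda^2|Gg|^2}\big)^{1/2}\\
&\le e^{(\lambda+2\lambda^2)\beta}\det(\mathbf I-4\lambda^2G^2)^{-1/4}\\
&\le\exp(2\lambda\beta+2\lambda^2\operatorname{tr}G).
\end{aligned}
$$
The last line uses $0\preceq G\preceq\mathbf I$ and $-\log(1-t)\le2t$ for $0\le t\le1/2$. Total variation is at most $\min\{1,\frac12\sqrt{\chi^2}\}$, and $\min\{1,\frac12\sqrt{e^t-1}\}\le\sqrt t$ for $t\ge0$. ∎

**Proof of Theorem 3.** Draw $\theta$ uniformly. It suffices to bound the average excess power over the pairs $(\mathbb P_\theta,\mathbb Q)$.

*Poisson training data.* For finite $n_0$, replace the training sample from $\mathbb P_\theta$ by a Poisson process of intensity $2n_0(1+f_\theta)$. If it has at least $n_0$ points, run the given test on the first $n_0$ in a uniformly random order. Otherwise never reject.

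By Cantelli's inequality, the first case has probability at least $2/3$, and this probability does not depend on $\theta$. The excess power is multiplied by this probability, so it suffices to bound the modified test. From now on, $\mathcal D$ includes the whole process.

*The posterior.* The pairs consisting of $\theta_k$ and the process on $I_k$ are independent across $k$. Hence the signs remain independent given $\mathcal D$. Their posterior means $b_k$ are independent, centered and bounded by one.

Let $L_\pm$ be the densities of the process on $I_k$ given $\theta_k=\pm1$, with respect to a common measure. Let $a_\pm=2n_0(1\pm\varepsilon\psi_k)$ be the intensities. The Hellinger formula for Poisson processes gives
$$
\begin{aligned}
Eb_k^2&=\int\frac{(L_+-L_-)^2}{2(L_++L_-)}\le\int\big(\sqrt{L_+}-\sqrt{L_-}\big)^2\\
&=2-2\exp\Big(-\tfrac12\int_{I_k}(\sqrt{a_+}-\sqrt{a_-})^2\Big)\le4\lambda_0,
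\end{aligned}
$$
where we used $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$. Thus $Eb_k^2\le4\min\{1,\lambda_0\}$. For $n_0=\infty$, the same statements hold with $b=\theta$.

*The testing sample.* Put $\Lambda'=\lambda\min\{1,\lambda_0\}m^r$, so that $\Lambda'\le C\Lambda$. If $\lambda>1/4$, then $\lambda_0\ge\lambda$ gives $\Lambda'\ge1/16$, and the theorem is trivial.

Otherwise, condition on $\mathcal D$, which fixes $\varphi$ and the rule. The second testing sample is uniform and independent of the first. By Lemmas 11, 7 and 9 and Jensen's inequality, the average excess power is at most
$$C\big(\Lambda'+\lambda\log m+\lambda^2m^r\big)^{1/2}.$$
Since $\lambda\le\min\{1,\lambda_0\}$, we have $\lambda^2m^r\le\Lambda'$. Since $r\ge1$, we have $\lambda\log m\le C\lambda m^{r/2}\le C\sqrt{\Lambda'}$. Excess power never exceeds one, so it is at most $C\Lambda^{1/4}$. ∎

### A.3 Proof of Theorem 4

*Level.* Suppose the testing samples have a common law. Given $\mathcal D$, the $D_i$ are independent and symmetric. Given also their absolute values, their sum has mean zero and variance $\sum_iD_i^2$. Chebyshev's inequality gives level $\alpha$.

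*Power.* We may assume that $n_0$ is finite. Write $k=\lfloor n_0/3\rfloor\ge n_0/5\ge n/5$. With the notation of Lemma 10, set
$$\bar e=\int e\,d\pi,\qquad L=\min\{ne_*/\bar p,\ nke_*^2/\bar p\}\ge c\Lambda.$$
Then $\bar p/(ke_*)\le5/L$ and $\bar p/(k^2e_*^2)\le5/L$. Put $\eta=\gamma/9$. We take $\Lambda$ large enough in terms of $d,s,\alpha,\eta$ at each step below.

*Selecting the partition.* For fixed $\omega$, each $\hat\Delta_{(i)}^\omega$ is unbiased. Its covariance $\Sigma$ satisfies $\Sigma\preceq(2\bar p/k)\mathbf I$ and $\operatorname{tr}\Sigma\le2/k$. Therefore $E\hat e(\omega)=e(\omega)$, and
$$\operatorname{Var}\hat e(\omega)=2(\Delta^\omega)^\top\Sigma\Delta^\omega+\operatorname{tr}\Sigma^2\le4\bar p\,e(\omega)/k+4\bar p/k^2.$$
By Jensen's inequality, $E\int|\hat e-e|\,d\pi\le\bar e\sqrt{40/L}$. Hence $\int|\hat e-e|\,d\pi\le\eta\bar e$ with probability at least $1-\eta$. On this event, the probability of selecting a partition with $e(\hat\omega)<\eta e_*$ is
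$$\frac{\int_{\{e<\eta e_*\}}|\hat e|\,d\pi}{\int|\hat e|\,d\pi}\le\frac{\eta e_*+\eta\bar e}{(1-\eta)\bar e}\le3\eta.$$

*Learning the direction.* Condition on $\hat\omega$ with $e=e(\hat\omega)\ge\eta e_*$. The third part of the training data is independent of $\hat\omega$. Thus $\mu=\langle\boldsymbol w,\Delta^{\hat\omega}\rangle$ has mean $e$ and variance at most $2\bar pe/k$, and $E|\boldsymbol w|^2\le e+2/k$. By the Chebyshev and Markov inequalities, with probability at least $1-2\eta$,
$$\mu\ge e/2\qquad\text{and}\qquad|\boldsymbol w|^2\le(e+2/k)/\eta.$$

*Testing.* Condition also on such a $\boldsymbol w$. Define $\tilde D_i$ like $D_i$, but with the exact cells $B_j^{\hat\omega}$. These variables are i.i.d., with mean $\mu$ and second moment at most $\varsigma^2=4\bar p|\boldsymbol w|^2$. We have
$$\frac{n\mu^2}{\varsigma^2}\ge\frac{\eta\,ne^2}{16\bar p(e+2/k)}\ge\frac{\eta^3L}{64}.$$
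With probability at least $1-2\eta$, both $\sum_i\tilde D_i\ge n\mu/2$ and $\sum_i\tilde D_i^2\le n\varsigma^2/\eta$ hold. They imply the rejection inequality for the $\tilde D_i$ once $n\mu^2/\varsigma^2>4/(\alpha\eta)$.

Finally, by (2), $D_i=\tilde D_i$ for all $i$ except with probability $Cnm\tau=C/n\le C/\Lambda\le\eta$. The total failure probability is at most $9\eta=\gamma$. ∎

### A.4 Proof of Theorem 6

Here $r=\ell<d$. We place an oscillation in a small cube, with a position and direction that the training data cannot reveal. It then averages out along the level sets of the embedding.

**Lemma 12.** *For each $\varphi\in\Phi$, one can measurably choose a polynomial vector field $V_\varphi$ of degree at most $\ell$, with coefficient vector of norm one, such that $D\varphi\,V_\varphi\equiv0$. If $x_0$ and $u$ are independent and uniform on $[1/4,1/2]^d$ and on the unit sphere, then*
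$$\lim_{t\downarrow0}\ \sup_\varphi\ \Pr\big[|V_\varphi(x_0)\cdot u|\le t\big]=0.$$

*Proof.* The $\ell\times d$ matrix $D\varphi$ has affine entries, and has a nontrivial kernel over the field of rational functions. Cramer's rule, applied to a maximal nonzero minor, gives a nonzero polynomial kernel vector of degree at most $\ell$. If $D\varphi\equiv0$, take a constant vector. Normalize the vector. The choice can be made semialgebraic by (F1).

Suppose the limit fails. By compactness, there are fields $V_i\to V\ne0$ and numbers $t_i\to0$ for which the probabilities stay bounded away from zero. Then $\Pr[V(x_0)\cdot u=0]>0$. This is impossible, since $V(x_0)\ne0$ almost surely and $u$ is independent and uniform. ∎

**Proof of Theorem 6.** Fix $0<\eta<\min\{1/2,\ 2s/d,\ s\delta/d\}$. Constants may now depend on $\eta$. Put
$$m=c\varepsilon^{-1/s},\qquad w=m^{\eta-1},\qquad\rho=\lfloor m^{1-2\eta}\rfloor w\asymp m^{-\eta}.$$

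*The alternatives.* Draw $(x_0,u)$ as in Lemma 12. For small $\varepsilon$, the cube $I=x_0+[0,\rho]^d$ lies in $\mathcal X$. Divide it into $L=(\rho/w)^d$ cubes of side $w$, with lower corners $x_k$. Fix a nonzero real $\phi\in C_c^\infty((0,1)^d)$, and put $\phi_k(x)=\phi((x-x_k)/w)$. With independent uniform signs $\theta_k$, define
$$g_k=m^{-1}\partial_u\big(\phi_k(x)\sin(m\,u\cdot x)\big),\qquad f=\frac{\varepsilon}{\sqrt L}\sum_k\theta_k\frac{g_k}{\|g_k\|_2}.$$
Each $g_k$ has integral zero and equals $\mathrm{Re}[(\phi_k-im^{-1}\partial_u\phi_k)e^{imu\cdot x}]$. Since $mw\to\infty$, the Riemann–Lebesgue lemma gives $\|g_k\|_2^2\asymp w^d$, uniformly in $x_0,u,k$.

It follows that $\|f\|_2=\varepsilon$ and $f=\mathrm{Re}(a\,e^{imu\cdot x})$. Here $a$ is smooth and supported in the interior of $I$, and for every multi-index $\nu$,
$$\|\partial^\nu a\|_\infty\le C_\nu\,\varepsilon\rho^{-d/2}w^{-|\nu|}.\tag{6}$$
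Since $\eta<2s/d$, we have $\|f\|_\infty\to0$. Since $1/w\le m$, we have $|f|_R\le C\varepsilon m^R$, and the interpolation in (3) gives $|f|_s\le1$ for small $c$. The densities $1+f$ and $1$ therefore form a pair in $\mathcal A(\varepsilon)$.

*The training data.* Fix $(x_0,u)$ and average over the signs. Relative to uniform training samples,
$$1+\chi^2=E\big(1+\varepsilon^2\theta\cdot\theta'/L\big)^{n_0}\le\exp\big(n_0^2\varepsilon^4/(2L)\big)\le\exp\big(C\varepsilon^{2\delta-2\eta d/s}\big)\to1.$$
The joint law of $(x_0,u,\mathcal D)$ is thus within $o(1)$, in total variation, of a law under which $\mathcal D$ is independent of $(x_0,u)$. Let $\varphi=-\log\kappa$ be the trained map, and put $V=V_\varphi$. By Lemma 12, the event
$$\mathcal E=\{|V(x_0)\cdot u|\ge\sqrt\rho\}$$
has probability $1-o(1)$, uniformly over tests.

*The testing data.* The derivatives of $V$ are uniformly bounded on $\mathcal X$. On $\mathcal E$, we therefore have $|V\cdot u|\ge\sqrt\rho/2$ throughout $I$ for small $\varepsilon$. On $I$, the field $W=V/(V\cdot u)$ satisfies
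$$W\cdot u=1,\qquad D\varphi\,W=0,\qquad|\partial^\nu W|\le C_\nu\rho^{-(1+|\nu|)/2}\le C_\nu\rho^{-1/2}w^{-|\nu|}.\tag{7}$$

Let $F$ be smooth and supported in the interior of $I$. For every smooth $g$ on $\mathbb R^\ell$, integration by parts gives
$$\int\operatorname{div}(FW)\,g\circ\varphi=-\int F\,\nabla g(\varphi)\cdot D\varphi\,W=0.$$
Hence $\Pi_\varphi\operatorname{div}(FW)=0$. Taking $F=ae^{imu\cdot x}$ yields
$$\Pi_\varphi(ae^{imu\cdot x})=\Pi_\varphi\big((\mathcal La)e^{imu\cdot x}\big),\qquad\mathcal La=-\frac{\operatorname{div}(aW)}{im}.$$
Iterate this identity $j$ times. By (6), (7) and the product rule,
$$\|\Pi_\varphi f\|_2\le\|\mathcal L^ja\|_2\le C_j\,\varepsilon\,(mw\sqrt\rho)^{-j}\le C_j\,\varepsilon\,m^{-j\eta/2}.$$

Choose a fixed integer $j>sK/\eta$. On $\mathcal E$, we then have $n\|\Pi_\varphi f\|_2^2=o(1)$ for every choice of signs. Given $\mathcal D$ and $f$, the embedded testing samples have $\chi^2$ divergence $(1+\|\Pi_\varphi f\|_2^2)^n-1=o(1)$ from their law under the uniform null.

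The average excess power is therefore at most $\Pr[\mathcal E^c]+o(1)=o(1)$, and some pair in $\mathcal A(\varepsilon)$ satisfies the same bound. ∎
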